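# How Many Parity Constraints Does Mean Field Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Achim and Ermon showed that random parity constraints make the mean field bound on a partition function tight. Their constraints ignore the model, and their guarantee does not say how many are needed. We ask how few suffice when both the constraints and the coordinates of the mean field family are designed for the model. For sparse models with local fields that satisfy a concentration inequality, the answer is the entropy of the model minus the largest entropy carried by a set of non-interacting cluster flips. With at most $O(\sqrt n)$ constraints more than this, the bound is within a factor $O(n)$ of the truth. With $\delta n$ fewer, every design loses an exponential factor. A version of this result holds at all temperatures. As an application, we show that hashing one color of the checkerboard is asymptotically optimal for the high-temperature Ising grid.

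## 1 Introduction

Estimating the partition function of a graphical model is a basic task in statistics and machine learning. Variational methods bound it from below by optimizing over tractable distributions [1], but the bound can be very loose. Hashing methods estimate it accurately by optimizing under random parity constraints [2], but the constraints couple distant variables and make optimization harder.

Hsu, Achim and Ermon [3] combined the two approaches, as did [4, 5]. They impose $m$ uniformly random parity constraints on a model with $n$ variables and run mean field on the remaining degrees of freedom. For some $m\le n$, the median of the rescaled results is within a factor $32(n+1)$ of the partition function. Their proof uses only the point masses in the mean field family. One would hope that the rest of the family could do part of the work, so that fewer constraints suffice.

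We determine how much of the work it can do. We allow any constraint matrix, chosen with full knowledge of the model, and we allow mean field in any basis of its kernel. One natural design leaves a set of non-interacting flips to mean field and hashes everything else. This combines standard hashing with the ideas of cutset conditioning [6] and of hashing only an independent support [7]. Our main contribution is the converse: on sparse models with local fields, no other design saves a linear number of constraints over this one.

Earlier limits on conditioning are of a different kind. Jain, Koehler and Risteski [8] determine the worst-case rate at which conditioning on individual variables removes correlations. Wyner's common information [9] and the decompositions in [10, 11] allow arbitrary latent variables, which can be far more economical than parities (Section 5.2). Closest in spirit is Wu's solution [12] of the Ancheta–Massey problem, which shows that linear lossy encoders for independent Bernoulli bits cannot beat time-sharing. Our variables are dependent, and we ask when the conditional distribution becomes a product.

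## 2 Preliminaries

We identify $\{0,1\}^n$ with $\mathbb F_2^n$ and write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. A model is a distribution

$$p(x)=\frac{e^{f(x)}}{Z},\qquad f=\sum_{S\in\mathcal S}\theta_S\chi_S .$$

The sets $S\in\mathcal S$ are its *terms*. For an integer $K\ge2$, the model is *$K$-sparse* if every variable lies in at most $K$ terms and every term satisfies $1\le|S|\le K$ and $1/K\le|\theta_S|\le K$. It *has fields* if every singleton is a term.

The model is *$\Lambda$-concentrated* if

$$\Pr_p\big[|\Phi-\mathbb E_p\Phi|\ge y\big]\le2e^{-y^2/(\Lambda n)}$$

for all $y\ge 0$ and all $\Phi$ that are 1-Lipschitz in Hamming distance. By Gaussian concentration under Dobrushin's condition [13], an Ising model whose couplings satisfy $\max_i\sum_j|J_{ij}|\le\lambda<1$ has this property, with $\Lambda$ depending only on $\lambda$.

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy and $D$ for KL divergence. Positive constants $c,C$ may change from line to line. They depend only on $K$, and on $\Lambda$ when concentration is assumed.

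### 2.1 Projected Mean Field

A *design* with $m$ constraints is a matrix $A\in\mathbb F_2^{m\times n}$ together with a basis $G$ of its kernel. We call the vectors in $G$ *moves*. Given a solution $x_b$ of $Ax=b$, the projected mean field family consists of the laws $q$ of

$$x_b+\sum_{g\in G}z_g\,g,\qquad z_g\sim\mathrm{Bernoulli}(\mu_g)\text{ independent}.$$

This family does not depend on the choice of $x_b$. Let $\gamma(b)$ be the maximum of $\exp(\mathbb E_qf+H(q))$ over the family, with $\gamma(b)=0$ if there is no solution. The design's estimate is

$$\hat Z=2^m\gamma(b),\qquad b\text{ uniform in }\mathbb F_2^m .$$

A random design is drawn independently of $b$. In [3], $A$ is uniform and $G$ is the basis given by row reduction.

### 2.2 The Gap of a Design

For a linearly independent set $G$, write $X/G$ for the coset $X+\operatorname{span}G$. Let $\mathcal Q_G$ be the set of distributions under which the bits $z_g$ are independent given $X/G$. Note that $\mathcal Q_G\subseteq\mathcal Q_{G'}$ whenever $G'\subseteq G$. The *gap* of $G$ is

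$$\Delta(G)=\min_{q\in\mathcal Q_G}D(q\|p).$$

A minimizer uses an optimal product distribution on each coset and weights the cosets in proportion to $\gamma(b)$. Therefore

$$\mathbb E\hat Z=\sum_b\gamma(b)=Ze^{-\Delta(G)}. \tag{1}$$

A lower bound on the gap thus applies even if all $2^m$ projected problems are solved exactly and summed.

## 3 Designing the Projection for the Model

The *boundary* of a vector $g$ is the set of terms whose sign it changes:

$$\partial g=\{S\in\mathcal S:\chi_S(g)=-1\}.$$

A term is *shared* in $G$ if it lies in the boundaries of two or more moves. A *packing* is a linearly independent set with no shared term. In an Ising model with fields, a packing is a collection of nonempty, disjoint, mutually non-adjacent sets of spins.

The entropy carried by a move is

$$s(g)=H_p\big(X\mid X/\{g\}\big)=\mathbb E_p\log\big(1+e^{f(X+g)-f(X)}\big).$$

**Proposition 1.** *If $G$ is a packing, then $p\in\mathcal Q_G$ and $H_p(X/G)=H(p)-\sum_{g\in G}s(g)$.*

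*Proof.* On a coset, each term depends on at most one bit $z_g$, so the bits are independent. Hence $H_p(X\mid X/G)$ is the sum over $g$ of the entropy of $z_g$ given the coset and all other bits. That entropy is $s(g)$. ∎

Mean field is therefore exact on each coset of a packing, and only the coset needs to be hashed. This suggests the quantity

$$\kappa(p)=\frac1{\log2}\Big(H(p)-\max_{G\text{ a packing}}\sum_{g\in G}s(g)\Big).$$

### 3.1 A Sharp Threshold for the Number of Constraints

**Theorem 1.** *Let $p$ be $K$-sparse and $\Lambda$-concentrated, with fields.*

*(a) There is a random design with at most $\kappa(p)+C\sqrt n$ constraints for which $\hat Z\ge Z/(16(n+1))$ with probability at least $3/4$.*

*(b) Every design with $m$ constraints and gap $\Delta$ satisfies*

$$m\ \ge\ \kappa(p)-Cn\Big(\frac{\Delta+1}{n}\Big)^{c}.$$

*Proof.* See the appendix. ∎

By (1), a design with $m\le\kappa(p)-\delta n$ underestimates $Z$ in expectation by a factor $e^{\Omega(n)}$, for each fixed $\delta>0$. The least number of constraints that gives a polynomial factor with constant probability is therefore $\kappa(p)\pm O(n^{1-c})$. In comparison, the argument of [3] corresponds to the empty packing, which needs about $H(p)/\log2$ constraints.

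At low temperature, phases with different entropies can coexist, and Shannon entropy may no longer be the right measure. Let $\Pi(m)$ be the largest probability under $p$ of a union of at most $2^m$ cosets of the span of a single packing. The next result assumes no concentration.

**Theorem 2.** *Let $p$ be $K$-sparse, with fields.*

*(a) For every $0\le m\le n$, there is a random design with at most $m$ constraints for which $\hat Z\ge Z\,\Pi(m)/(8(n+1))$ with probability at least $3/4$.*

*(b) If some design has $m$ constraints and gap $\Delta$, then $\Pi(m+r)\ge e^{-r}$ for $r=Cn((\Delta+1)/n)^c$.*

*Proof.* See the appendix. ∎

Thus whenever any design estimates $\log Z$ to within $o(n)$, a packing design does so with only $o(n)$ more constraints.

### 3.2 The Structure of Designs with a Small Gap

Both converses rest on the following result, which needs neither fields nor concentration.

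**Theorem 3.** *Let $p$ be $K$-sparse, let $G$ be linearly independent, and let $q\in\mathcal Q_G$ satisfy $D(q\|p)\le\varepsilon n$, where $\varepsilon>0$. Then some $G'\subseteq G$ has at most $C\varepsilon^cn$ shared terms and satisfies*

$$H_q(X/G')\le H_q(X/G)+C\varepsilon^cn .$$

The appendix gives the proof. The difficulty is that moves may be dense, and a move that is random on one coset may be frozen on another. We first show that a distribution pays in divergence for every term whose sign it leaves locally symmetric. Resampling a small random subset of the moves then shows that nearly all moves that carry entropy have small boundaries, outside a small set of terms. For such moves, shared terms create correlations that a product distribution cannot reproduce.

Fields are used only to remove the remaining shared terms, and Theorem 1 is false without them. On an Ising cycle with no field, the $n$ moves that flip the intervals $[i,n]$ share a single term, so the gap is $O(1)$ with no constraints. Yet a packing has at most $n/2+1$ moves, so $\kappa(p)=\Omega(n)$ at weak coupling.

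## 4 Algorithm: Mean Field with Designed Projections

The designs in Theorems 1(a) and 2(a) have the following form.

> **Input:** a model, a packing $G^*$, and integers $m$ and $T$.
>
> Repeat $T$ times:
> 1. Draw the $m$ rows of $A$ independently and uniformly from $(\operatorname{span}G^*)^\perp$.
> 2. Extend $G^*$ to a basis $G$ of $\ker A$, then draw $b$ uniformly.
> 3. If $Ax=b$ has no solution, record $0$. Otherwise record $2^m\gamma(b)$, where
> $$\log\gamma(b)=\max_\mu\ \sum_S\theta_S\chi_S(x_b)\prod_{g:\,S\in\partial g}(1-2\mu_g)+\sum_gh(\mu_g).$$
>
> **Return** the median.

For the packing and the $m$ of Theorem 1(a), Markov's and Hoeffding's inequalities put the output in $[Z/(16(n+1)),\,4Z]$ with probability at least $1-2e^{-T/8}$.

The objective is concave in each $\mu_g$, so the coordinate ascent of [3] applies. As in that work, tightness assumes a global optimum, while any feasible point gives a lower bound in expectation. If $G^*$ consists of single-spin flips on an independent set, this is the algorithm of [3] with the corresponding columns of $A$ set to zero.

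## 5 Examples

### 5.1 Ising Models

Write $\sigma_i=(-1)^{x_i}$ and $f=\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_i\theta_i\sigma_i$, with all coefficients nonzero. Let $\lambda=\max_i(|\theta_i|+\sum_j|J_{ij}|)$, and let $\mathrm{vc}$ be the size of a minimum vertex cover.

**Proposition 2.** *(a) On every graph, $\mathrm{vc}-\lambda^2n\le\kappa(p)\le\mathrm{vc}$.*

*(b) On a square torus of even side at least 4, with constant coupling, constant field and $\lambda\le0.9$, $\kappa(p)$ is the entropy in bits of the spins on one color of the checkerboard.*

The proof is in the appendix. By part (a), any fixed nonzero coupling strength, however weak, forces nearly $\mathrm{vc}$ constraints when $\lambda$ is small. At zero coupling no constraints are needed.

At strong coupling, cluster moves matter. Take $n/2$ disjoint edges with coupling $J>0$ and a fixed common field. Flipping both ends of each edge gives a packing whose coset records only the products $\sigma_i\sigma_j$. Each product is $-1$ with probability at most $e^{-2J}$, so $\kappa(p)/n\to0$ as $J\to\infty$. The entropy of a single spin stays bounded below. Hashing a vertex cover is therefore worse by an unbounded factor.

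### 5.2 Auxiliary Variables

The threshold concerns parities of the model's own variables. An Edwards–Sokal type extension [14] can go far below it.

**Proposition 3.** *If $|J_{ij}|\le\beta\le1/8$ on every edge, then $p$ is the marginal of a model on $n'=n+2|E|$ bits with the same partition function. This model has a random design with $O(|E|\beta\log(1/\beta))$ constraints for which $\hat Z\ge Z/(16(n'+1))$ with probability at least $3/4$.*

The proof is in the appendix. On a weakly coupled grid with weak fields, this replaces about $n/2$ constraints by $O(n\beta\log(1/\beta))$. In particular, Theorem 1(b) cannot follow from a lower bound on the size of arbitrary mixtures of products.

## 6 Conclusions

We determined, to first order, how many parity constraints make mean field tight on a sparse model with fields. The best design hashes everything except a packing of non-interacting moves. The results concern the number of constraints and not running time, and the exponent $c$ that our proof gives is small. It remains open to find the threshold for structured mean field, for dense models such as restricted Boltzmann machines, and for bases that may depend on $b$.

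## A Appendix: Proofs

We use three elementary facts.

- **(F1)** Deleting a set $R$ of terms leaves a $K$-sparse model $K$-sparse. It changes $\log p$ pointwise, and hence $D(q\|p)$, by at most $2K|R|$.
- **(F2)** If $T$ is a term, then given all other variables, each value of $X_T$ has probability at least $2^{-K}e^{-2K^3}$ under $p$.
- **(F3)** A function on a cube with a Fourier coefficient $a$ has absolute value at least $|a|$ at some point.

The *window* $N(S)$ of a term $S$ is the union of all terms that meet a term meeting $S$. A window has at most $K^5$ variables, and a variable lies in at most $K^5$ windows.

**Lemma 1.** *There is $\tau=\tau(K)>0$ such that the following holds for every $K$-sparse $p$ and every distribution $q$. Call a term $S$ blurred if, for some $u$ with $S\in\partial u$, the laws of $X_{N(S)}$ and $(X+u)_{N(S)}$ under $q$ are within total variation distance $\tau$.*

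*(a) At most $C\,D(q\|p)$ terms are blurred.*

*(b) If $X$ and $v$ are jointly distributed and both $X$ and $X+v$ have law $q$, then $\mathbb E|\partial v|\le C(D(q\|p)+H(v))$.*

*Proof.* (a) Let $S$ be blurred by $u$, and put $N=N(S)$. Choose a term $T\supseteq S$ that is maximal under inclusion in $\partial u$. Every term meeting $T$ lies in $N$. So the conditional law $\pi(x_T\mid y)$ of $X_T$ under $p$, given all other variables, depends only on $y=x_{N\setminus T}$.

Let a superscript $u$ denote translation of all arguments by $u$. For fixed $y$, up to an additive constant,

$$\log\frac{\pi(x_T\mid y)}{\pi^u(x_T\mid y)}=2\sum_{S'\in\partial u,\ S'\cap T\ne\emptyset}\theta_{S'}\chi_{S'}(x).$$

By maximality, the coefficient of $\chi_T$ in this function of $x_T$ is $2\theta_T$. Facts (F2) and (F3) give $\mathrm{TV}(\pi(\cdot\mid y),\pi^u(\cdot\mid y))\ge c_0$ for every $y$, where $c_0=c_0(K)>0$. Set $\tau=c_0/4$.

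Let $\nu$ be the law of $X_N$ under $q$, let $\omega$ be its marginal on $y$, and put $\nu'=\omega\pi$. Then

$$c_0\le\mathrm{TV}(\omega\pi,\omega\pi^u)\le\mathrm{TV}(\nu',(\nu')^u)+\mathrm{TV}(\omega^u,\omega)\le2\,\mathrm{TV}(\nu,\nu')+2\tau .$$

Thus $\mathrm{TV}(\nu,\nu')\ge c_0/4$, and Pinsker's inequality gives $D(\nu\|\nu')\ge c_0^2/8$.

Greedily select at least a $K^{-10}$ fraction of the blurred terms so that their windows are disjoint. Let $U$ be the union of the corresponding sets $T$. Under $p$, the blocks $X_T$ are independent given $X_{U^c}$. Hence

$$D(q\|p)\ge\sum_T\mathbb E_q[-\log\pi(X_T\mid X_{N\setminus T})]-H_q(X_U\mid X_{U^c}).$$

The last entropy is at most $\sum_TH_q(X_T\mid X_{N\setminus T})$. So the right side is at least the sum of $D(\nu\|\nu')$ over the selected terms, which proves (a).

(b) Let $q_u$ and $q'_u$ be the laws of $X$ and $X+u$ given $v=u$. Their average is invariant under translation by $u$, so it blurs every term of $\partial u$. Part (a) and convexity give $|\partial u|\le C(D(q_u\|p)+D(q'_u\|p))$. Now average over $u$, using

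$$\mathbb E\,D(q_v\|p)=D(q\|p)+I(X;v)\le D(q\|p)+H(v)$$

and the same bound for $q'_v$. ∎

**Lemma 2.** *Let $p$ be $K$-sparse and $t\ge1$. If $G$ is linearly independent and $|\partial g|\le t$ for all $g\in G$, then at most $e^{Ct}\Delta(G)$ terms are shared.*

*Proof.* Let $q\in\mathcal Q_G$ attain $\Delta=\Delta(G)$.

*Terms shared by many moves.* On each coset, optimality in $\mu_g$ makes the log-odds of $z_g$ an average of values $f(x+g)-f(x)$. Therefore $|1-2\mu_g|\le\tanh(Kt)\le1-e^{-2Kt}$.

Suppose $S$ lies in more than $L=\lceil2^{K^5}e^{2Kt}\log(1/\tau)\rceil$ boundaries. At least $L2^{-K^5}$ of these moves agree on $N(S)$. Let $u$ be one of them. Together they contribute $\zeta u$ to $X$ on this window, where $\zeta$ is the parity of their bits. Given the coset, $\zeta$ is independent of the other bits, and

$$|\mathbb E(-1)^\zeta|\le\exp(-L2^{-K^5}e^{-2Kt})\le\tau .$$

So $S$ is blurred. By Lemma 1, there are at most $C\Delta$ such terms. Delete them to obtain a model $\hat p$, which by (F1) satisfies $D(q\|\hat p)\le C\Delta$. From now on, boundaries refer to $\hat p$.

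*Selecting separated pairs.* Let $M_0$ shared terms remain. For each, choose two moves that share it, and form the union of the terms in their two boundaries. Each union has at most $2Kt$ variables, and each variable lies in at most $KLt$ of the unions. We can therefore select

$$M\ge M_0/(2K^2t^2L)$$

pairs $(g_a,g'_a)$ whose unions are disjoint. In particular, their $2M$ moves are distinct. Define

$$\phi_a=\sum_{S\in\partial g_a\cap\partial g'_a}\theta_S\chi_S,\qquad Y=\#\{a:|\phi_a(X)|\ge1/K\}.$$

*Many pairs interact.* Let $T_a$ be maximal under inclusion in $\partial g_a\cap\partial g'_a$. Whatever the variables outside $T_a$ are, the coefficient of $\chi_{T_a}$ in $\phi_a$ is $\theta_{T_a}$. By (F2) and (F3), the event $|\phi_a|\ge1/K$ has conditional probability at least $c$ under $\hat p$. No other $\phi_{a'}$ depends on $x_{T_a}$. Integrating one pair at a time gives $\mathbb E_{\hat p}e^{-Y}\le e^{-cM}$. The Gibbs variational inequality then gives

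$$\mathbb E_qY\ge cM-D(q\|\hat p). \tag{2}$$

*Each interacting pair costs divergence.* Condition on the coset of the span of the $2M$ moves. Each $|\phi_a|$ is constant on this coset. Under $q$, the $2M$ bits are independent. Under $\hat p$, the pairs are independent, and the two signs $\xi,\xi'$ of pair $a$ have law proportional to

$$\exp(\alpha\xi+\alpha'\xi'+\phi\,\xi\xi'),\qquad|\phi|=|\phi_a|,\quad|\alpha|+|\alpha'|+|\phi|\le2Kt .$$

This $2\times2$ table has entries at least $e^{-4Kt}/4$ and cross-ratio $e^{4\phi}$. If $|\phi|\ge1/K$, its determinant is at least $e^{-Ct}$ in absolute value. A product table has determinant zero, so it is at total variation distance at least $e^{-Ct}$. Pinsker's inequality and the chain rule give

$$D(q\|\hat p)\ge e^{-Ct}\,\mathbb E_qY .$$

Together with (2), this yields $M\le e^{Ct}\Delta$. Hence $M_0\le e^{Ct}\Delta$, and adding the deleted terms proves the lemma. ∎

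**Proof of Theorem 3.** We may assume that $\varepsilon$ is below a small constant, since otherwise $G'=\emptyset$ works. Let $\ell=\lceil\varepsilon^{-1/2}\rceil$, and let $\eta\in(0,1/2]$ be chosen later.

Put $B=X/G$, and let $\mu_g(B)$ be the parameters of $q$ on that coset. Given $B$, resampling $z_g$ changes it with probability $w_g=2\mu_g(1-\mu_g)\le1/2$. Write $\bar w_g=\mathbb E_qw_g$, and call $g$ *active* if $\bar w_g\ge\eta$.

*A resampling inequality.* Fix $F\subseteq G$. Choose $I\subseteq F$ by keeping each move independently with probability $1/\ell$. Draw $X\sim q$, resample the bits in $I$ given $B$, and call the result $X+v$. For fixed $I$, the result has law $q$ and $H(v)\le\sum_{g\in I}h(\bar w_g)$. Applying Lemma 1(b) and averaging over $I$ gives

$$\sum_S\Pr[S\in\partial v]\le C\Big(\varepsilon n+\frac1\ell\sum_{g\in F}h(\bar w_g)\Big).$$

For each term $S$, let $F_S$ be any set of at most $\ell$ moves in $F$ whose boundaries contain $S$. Given $B$, the moves of $F$ enter $v$ independently with probabilities $w_g/\ell$. Therefore

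$$\Pr[S\in\partial v\mid B]=\frac12\Big(1-\prod_{g\in F:\,S\in\partial g}(1-2w_g/\ell)\Big)\ge\frac1{2\ell}\sum_{g\in F_S}w_g .$$

Here we dropped the factors outside $F_S$ and used $1-e^{-y}\ge y/2$ on $[0,1]$. Combining the two displays, we obtain a constant $C_1\ge1$ such that

$$\sum_S\sum_{g\in F_S}\bar w_g\le C_1\Big(\sqrt\varepsilon\,n+\sum_{g\in F}h(\bar w_g)\Big). \tag{3}$$

*Few terms lie in many active boundaries.* Let $R$ be the set of terms in the boundaries of more than $\ell$ active moves. Apply (3) with $F$ the set of active moves and $|F_S|=\ell$ for $S\in R$. This gives $|R|\ell\eta\le2C_1n$, so

$$|R|\le2C_1\sqrt\varepsilon\,n/\eta .$$

*Few active moves have large boundaries.* Put $t=2C_1\log(e/\eta)$. Now let $F$ be the set of active moves with $|\partial g\setminus R|>t$. For $S\notin R$, we may take $F_S$ to be all moves of $F$ whose boundaries contain $S$. Active moves satisfy $h(\bar w_g)\le\bar w_g\log(e/\eta)$, so (3) gives

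$$t\sum_{g\in F}\bar w_g\le C_1\sqrt\varepsilon\,n+\frac t2\sum_{g\in F}\bar w_g .$$

It follows that $|F|\le\sqrt\varepsilon\,n/\eta$.

*Conclusion.* Let $G'$ consist of the active moves outside $F$. Since $\min(\mu_g,1-\mu_g)\le w_g\le1/2$, an inactive move satisfies $H_q(z_g\mid B)\le\mathbb E\,h(w_g)\le h(\eta)$. The coset $X/G'$ is determined by $B$ and the bits outside $G'$. Hence

$$H_q(X/G')\le H_q(X/G)+nh(\eta)+\sqrt\varepsilon\,n/\eta .$$

Delete the terms in $R$. Every move of $G'$ now has a boundary of size at most $t$. Since $q\in\mathcal Q_{G'}$, fact (F1) bounds the gap of $G'$ in the new model by $\varepsilon n+2K|R|$. By Lemma 2, the number of original terms shared in $G'$ is at most

$$|R|+e^{Ct}(\varepsilon n+2K|R|)\le C\sqrt\varepsilon\,\eta^{-C_2}n$$

for a constant $C_2\ge1$. Taking $\eta=\varepsilon^{1/(4C_2)}$ proves both claims. ∎

**Proof of Theorem 2.** (a) We apply the hashing argument of [2, 3] to cosets. Let the packing $G^*$ attain $\Pi(m)$, and let $\pi_1\ge\pi_2\ge\cdots$ be the probabilities of its cosets. Since $\sum_{i\le2^n}1/i\le n+1$, some $i\le2^m$ has $i\pi_i\ge\Pi(m)/(n+1)$.

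Use the design of Section 4 with $m'=\max(0,\lfloor\log_2i\rfloor-2)$ constraints, so that $2^{m'}>i/8$. If $m'=0$, every coset survives. Otherwise, $A(x+y)$ is uniform whenever $x$ and $y$ lie in different cosets. The cosets thus satisfy $Ax=b$ pairwise independently, each with probability $2^{-m'}\ge4/i$. By Chebyshev's inequality, one of the first $i$ survives with probability at least $3/4$.

By Proposition 1, the restriction of $p$ to that coset belongs to the projected mean field family, with the bits outside $G^*$ fixed. Hence $\gamma(b)\ge Z\pi_i$, and $\hat Z\ge Zi\pi_i/8$.

(b) Let $(A,G)$ be the design, let $q$ attain its gap, and put $\varepsilon=(\Delta+1)/n$. We may assume $\varepsilon\le1$, since $\Pi(n)=1$. Note that $H_q(X/G)\le m\log2$. Take $G'$ from Theorem 3.

We first turn $G'$ into a packing. Let $U$ be the union of its shared terms, and let $U^+$ be the union of the terms meeting $U$. Both have size at most $C\varepsilon^cn$. For $g\in G'$, obtain $g^\circ$ by zeroing the coordinates in $U$. Every singleton is a term, so the vectors $g^\circ$ have disjoint supports.

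Let $G^*$ consist of the nonzero $g^\circ$ whose supports avoid $U^+$. This discards at most $|U^+|$ nonzero vectors. If $g^\circ\in G^*$, every term of $\partial g^\circ$ avoids $U$. Such a term lies in $\partial g$ and is not shared in $G'$. So $G^*$ is a packing.

Let $W$ be spanned by the discarded vectors and the unit vectors of $U$. Then $\operatorname{span}G'\subseteq\operatorname{span}G^*+W$, so $X/G'$ leaves at most $2^{\dim W}$ possibilities for $X/G^*$. Therefore

$$H_q(X/G^*)\le(m+a)\log2,\qquad a=C\varepsilon^cn,$$

where we may take $C\ge1$ and $c\le1/2$.

Set $r=2a$. If $m+r\ge n$, there is nothing to prove. Otherwise let $\mathcal B$ be the union of the cosets of $\operatorname{span}G^*$ that have $q$-probability at least $2^{-m-r}$. There are at most $2^{m+r}$ of them. Markov's inequality applied to $-\log q(X/G^*)$ gives

$$q(\mathcal B)\ge1-\frac{m+a}{m+2a}\ge\frac an .$$

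By data processing, $q(\mathcal B)\log(1/p(\mathcal B))\le\Delta+\log2\le\varepsilon n$. Thus $\log(1/p(\mathcal B))\le\varepsilon n^2/a\le r$. ∎

**Proof of Theorem 1.** For a packing $G^*$, put $\Phi(x)=-\log p(x/G^*)$. Flipping one variable translates the coset and changes each of its weights by a factor at most $e^{2K^2}$. So $\Phi$ is $2K^2$-Lipschitz. By Proposition 1, $\mathbb E_p\Phi\ge\kappa(p)\log2$, with equality for an optimal packing.

(a) For an optimal packing, concentration gives $\Phi\le(\kappa(p)+C\sqrt n)\log2$ with probability at least $1/2$. At most $2^{\kappa(p)+C\sqrt n}$ cosets satisfy this inequality. Hence $\Pi(\min\{n,\kappa(p)+C\sqrt n\})\ge1/2$, and Theorem 2(a) applies.

(b) Take $r$ from Theorem 2(b). We have $r\ge1$, and we may assume $r\le n$ because $\kappa(p)\le n$. Some packing has at most $2^{m+r}$ cosets of total probability at least $e^{-r}$. Those of individual probability below $e^{-r}2^{-m-r-1}$ contribute at most $e^{-r}/2$. Therefore

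$$\Pr_p\big[\Phi\le(m+r+1)\log2+r\big]\ge e^{-r}/2 .$$

Concentration now gives

$$\kappa(p)\log2\le\mathbb E_p\Phi\le(m+r+1)\log2+r+2K^2\sqrt{\Lambda n(r+\log4)} .$$

Thus $m\ge\kappa(p)-C\sqrt{nr}$, which is the claim with $c$ halved. ∎

**Proof of Proposition 2.** Every conditional local field has absolute value at most $\lambda$. So each single-spin flip $e_i$ satisfies

$$s(e_i)=H_p(X_i\mid X_{-i})\ge h\big(1/(1+e^{2\lambda})\big)\ge\log2-\lambda^2/2 .$$

(a) The single-spin flips outside a minimum vertex cover form a packing with $2^{\mathrm{vc}}$ cosets, so $\kappa(p)\le\mathrm{vc}$. Conversely, picking one vertex from each move of a packing gives an independent set. A packing therefore has at most $n-\mathrm{vc}$ moves, each with $s(g)\le\log2$. The lower bound follows from $H(p)\ge\sum_is(e_i)$.

(b) By symmetry, all $s(e_i)$ equal a common value

$$s_1\ge h\big(1/(1+e^{1.8})\big)>0.4>\tfrac47\log2 .$$

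A single spin touches 4 edges, and any larger set touches at least 7. So $s(g)$ is at most $s_1/4$ times the number of edges that $g$ touches. The moves of a packing touch disjoint sets of edges, and there are $2n$ edges. Hence $\sum_gs(g)\le ns_1/2$. The single-spin flips on one color attain this value, and their coset is the configuration on the other color. ∎

**Proof of Proposition 3.** Expand each edge factor as

$$e^{J\sigma\sigma'}=e^{-|J|}\Big(1+(e^{2|J|}-1)\sum_{a=\pm1}\mathbf 1\{\sigma=a,\ \sigma'=a\operatorname{sgn}J\}\Big).$$

Let $u_e\in\{0,+1,-1\}$ select one of the three summands. Encode it in two bits, giving the fourth value weight zero. Summing out $u$ recovers the original weights, and the spins are independent given $u$.

Each $u_e$ is nonzero with probability at most $1-e^{-2\beta}\le2\beta$. With probability at least $1/2$, at most $4\beta|E|$ of them are nonzero. The number of such vectors $u$ is at most $e^{|E|h(4\beta)}2^{4\beta|E|}$.

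The proof of Theorem 2(a) needs only that the model is a product on each coset of $\operatorname{span}G^*$. Applying it with $G^*$ the $n$ single-spin flips, so that only $u$ is hashed, gives the result. ∎
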